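\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\ii}{\mathrm i}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{\bf Self Triggered Stabilization of Polynomial Systems\\ with a Positive Minimum Sampling Time Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a stabilizing feedback has a self triggered implementation that preserves local asymptotic stability, with a positive minimum sampling time and a positive margin for actuation delays. First, we prove that no algorithm decides this, even if the plant is $\dot x=u$ in $\R^{24}$, the feedback is a polynomial with integer coefficients, and $\|x\|^2$ is given as a Lyapunov function of the continuous loop. Every checkable sufficient condition misses some solvable instances, and no algorithm finds an admissible sampling time for all solvable ones. Second, we prove the same when the feedback may be replaced by any controller with a zero--order hold, for single--input control--affine polynomial plants of dimension 25. These loops are not exponentially stable. For globally exponentially stable polynomial loops, quadratic in the input, we show that the global version of the problem is undecidable. In an example, the existence of a self triggered implementation is equivalent to an open problem of number theory.
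\end{abstract}

\section{Introduction}

In a control loop closed over a wireless network, each transmission costs energy, and the hardware imposes a least time between two transmissions. Event triggered and self triggered schemes save energy by letting the state determine the sampling instants. They can be implemented only if the intervals they prescribe are bounded away from zero. A basic question is therefore which stabilizing feedbacks admit such a scheme.

Tabuada~\cite{Tab} obtained event triggered stabilizers from an input--to--state stability hypothesis, and Anta and Tabuada~\cite{AT} derived self triggered ones for homogeneous and polynomial systems. Di Benedetto, Di Gennaro and D'Innocenzo~\cite{DDD} posed the general problem for smooth loops: given a stabilizing feedback, find a minimum sampling time, a triggering rule and a delay margin that preserve asymptotic stability. They showed that smoothness suffices to confine the state to a small ball. For asymptotic stability they assumed that the inverse of the decay rate of a Lyapunov function, and a bound on its gradient, are Lipschitz, and they named this assumption as the main limitation of their result. (It cannot hold all the way to the origin: the second requirement makes the decay rate $O(\|x\|^2)$, while the first makes it at least linear.)

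Several other sufficient conditions are available. Fast sampling preserves practical stability under mild hypotheses~\cite{NTK}, and asymptotic stability on compact sets if the loop is also locally exponentially stable~\cite{Lin}. Explicit sampling periods and dwell times follow from additional Lyapunov inequalities~\cite{NTC,PM}. Conditions for global stabilization with a positive sampling period are given in~\cite{KK}. Some extra hypothesis is needed, since Euler's method can destroy asymptotic stability for every constant step~\cite{KG}. These results leave open whether some checkable condition is both necessary and sufficient.

We show that none is, even for polynomial loops whose continuous time stability comes with a certificate. First, we consider the problem of~\cite{DDD} for the plant $\dot x=u$. To each recursively enumerable set $S\subset\N$ we associate a polynomial feedback for which the problem is solvable exactly when $S$ is finite. If $K=\max S\ge1$, the supremum of the admissible minimum sampling times lies between $1/(128K)$ and $8/K$. It follows that solvability is undecidable, even with an oracle for the halting problem, and that the required sampling rate has no computable bound.

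Second, we allow the feedback to be discarded. For a family of single--input plants with linear feedback we prove an alternative: either periodic sampling of that feedback works, with delays, or no controller with a zero--order hold and a positive dwell time works. Which case occurs is undecidable. We obtain a similar alternative for global stabilization of exponentially stable loops.

The reductions use Hilbert's tenth problem~\cite{Mat,Jones}. Detecting integers by sines, with a polynomial weight that controls the rounding error, is an idea of Richardson~\cite{Rich}, applied to dynamics in~\cite{dCD}. Undecidability is known for stability of saturated linear systems~\cite{BBKT} and for finite escape in polynomial differential equations~\cite{GBC}. Our continuous loops are visibly stable, so the difficulty comes entirely from sampling. We know of no earlier undecidability result for this question.

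Section~\ref{sec:pf} states the problems and Section~\ref{sec:test} builds the arithmetic test. Section~\ref{sec:st} treats a given feedback and Section~\ref{sec:any} arbitrary controllers. Section~\ref{sec:alg} draws the algorithmic consequences, and Section~\ref{sec:ex} gives an example.

\section{Problem Formulation}\label{sec:pf}

Consider a plant $\dot x=f(x,u)$, $x\in\R^n$, and a feedback $\kappa$, with $f(0,0)=0$ and $\kappa(0)=0$. Norms are Euclidean, $\C$ is identified with $\R^2$, and $\N=\{0,1,\dots\}$. A polynomial in complex coordinates means a polynomial in their real and imaginary parts.

\begin{definition}
A \emph{certified loop} is a pair $(f,\kappa)$ of polynomial maps with integer coefficients, together with a representation of $-x^Tf(x,\kappa(x))$ as a sum of squares of polynomials whose only common zero is the origin.
\end{definition}

A certified loop is globally asymptotically stable, with Lyapunov function $\|x\|^2$. As in~\cite{DDD}, sampling instants $0=t_0<t_1<\cdots$, with $t_k\to\infty$, and actuation delays $\Delta_k\in[0,t_{k+1}-t_k)$ produce the input
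\begin{equation}\label{hold}
u(t)=\begin{cases}0,&0\le t<\Delta_0,\\ \kappa(x(t_k)),&t_k+\Delta_k\le t<t_{k+1}+\Delta_{k+1}.\end{cases}
\end{equation}

\begin{problem}[Stability problem~\cite{DDD}]\label{p1}
Find $\tau_{\min}>0$, a function $\tau_s$ with values in $[\tau_{\min},\infty)$, and $\Delta_{\max}>0$, such that~\eqref{hold} with $t_{k+1}=t_k+\tau_s(x(t_k))$ makes the origin locally asymptotically stable for all delays $\Delta_k\in[0,\Delta_{\max})$.
\end{problem}

\begin{problem}[Redesign problem]\label{p2}
Find $\tau_{\min}>0$ and a controller of any kind that makes the origin of the plant locally asymptotically stable, using piecewise constant inputs whose jumps are at least $\tau_{\min}$ apart.
\end{problem}

\begin{problem}[Global problem]\label{p3}
Solve Problem~\ref{p1}, or Problem~\ref{p2}, with global in place of local asymptotic stability.
\end{problem}

No regularity or computability is required of $\tau_s$ or of the controller. Problem~\ref{p2} admits dynamic, time varying and event triggered controllers. Our results on Problem~\ref{p3} hold for both of its versions.

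We also consider the following decay estimate, for some $M\ge1$ and all sufficiently small initial states $x_0$:
\begin{equation}\label{rate}
\|x(t)\|\le M\min\{\|x_0\|,\,t^{-1/M}\},\qquad t>0.
\end{equation}

\section{An Arithmetic Test Performed by Rotations}\label{sec:test}

Fix a polynomial $P(y_1,\dots,y_\ell)$ with integer coefficients and degree at most $d$, where $d\ge1$. A \emph{root} is a point $y^*\in\N^\ell$ with $P(y^*)=0$. Let
\[
S=\{y_1^*\mid y^*\text{ is a root}\}.
\]
Call $y\in[0,\infty)^\ell$ \emph{rejected} if no root satisfies $\max_j|y_j-y_j^*|<1/2$. If $S\subset[0,K]$, every $y$ with $y_1>K+1$ is rejected. If $S$ is empty, every $y$ is rejected.

Let $c_P$ be one plus the sum of the absolute values of the coefficients of $P$. For angles $\theta=(\theta_0,\dots,\theta_\ell)$ define
\begin{align*}
L(y)&=2d\,c_P\,(1+y_1+\dots+y_\ell)^d,\\
D(y,\theta)&=1+2L(y)^2\Big[\|y\|^2\sin^2\theta_0-\cos^2\theta_0\Big(P(y)^2+\sum_{j=1}^\ell\sin^2\theta_j\Big)\Big].
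\end{align*}
The degree of $D$ in $y$ is at most $4d$. We put $y_0=1$ and $\bar y=(y_0,y_1,\dots,y_\ell)$.

\begin{lemma}\label{gate}
(a) If $y$ is a root, then $D(y,s\bar y)\ge1$ for all $s\in\R$.

(b) If $y$ is rejected then, for every $\theta$, the function $s\mapsto D(y,\theta+s\bar y)$ takes on $[0,2\pi]$ a value $\ge1$ and a value $\le-1$.
\end{lemma}

\begin{proof}
Part (a) follows from $|\sin(y_js)|\le y_j|\sin s|$, which holds for $y_j\in\N$.

For (b), the function is at least $1$ where $\cos(\theta_0+s)=0$. The interval also contains two values of $s$, at distance $\pi$, where $\sin(\theta_0+s)=0$. Suppose that the function exceeds $-1$ at both. Then $|P(y)|<1/L\le1/2$, and $|\sin(\theta_j+sy_j)|<1/L$ at both values. The subtraction formula gives $|\sin\pi y_j|<2/L$. Since $|\sin\pi y_j|\ge2\operatorname{dist}(y_j,\mathbb Z)$, some $y^*\in\N^\ell$ has $\max_j|y_j-y_j^*|<1/L\le1/2$. By the mean value theorem,
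\[
|P(y^*)-P(y)|\le d\,c_P(1+y_1+\dots+y_\ell)^{d-1}/L\le1/2.
\]
So the integer $P(y^*)$ is zero, and $y$ is not rejected.
\end{proof}

We store $y$ and $\theta$ in a vector $z=(z_0,\dots,z_\ell)\in\C^{\ell+1}$. Let
\[
a_0=|z_0|^4,\qquad a_j=(|z_j|^2-|z_0|^2)^2,\quad 1\le j\le\ell.
\]
When all coordinates are nonzero, put $y_j=a_j/a_0$, $\theta_j=\arg z_j$, and
\begin{equation}\label{g}
g(z)=a_0^{4d}\,\Big(\prod_{j=0}^\ell|z_j|^4\Big)\,D(y,\theta).
\end{equation}
Since $\sin^2\theta_j=(\Im z_j)^2/|z_j|^2$, the function $g$ extends to a homogeneous polynomial with integer coefficients. It has degree $16d+4(\ell+1)$ and is divisible by every $|z_j|^2$. A root $y^*$, with all angles zero, is stored in the vector $z^*$ given by
\[
z_0^*=1,\qquad z_j^*=\big(1+\sqrt{y_j^*}\big)^{1/2},\quad 1\le j\le\ell.
\]

\begin{lemma}\label{stall}
Let $\dot z_j=\big(\Gamma(t)+\ii\,b(t)g^2a_j\big)z_j$ for $0\le j\le\ell$, where $\Gamma$ and $b\ge0$ are real and piecewise continuous. Put $s(t)=\int_0^tb\,g^2a_0\,dt'$. If a coordinate of $z(0)$ vanishes, then $g(z(t))\equiv0$. Otherwise $y$ is constant, $\theta(t)=\theta(0)+s(t)\bar y$, and, if $y$ is rejected, $s(t)\le2\pi$ for all $t$.
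\end{lemma}

\begin{proof}
All moduli are multiplied by the same factor $\exp\int_0^t\Gamma$. This gives every claim but the last. By~\eqref{g},
\[
\dot s=b_1(t)\,D(y,\theta(0)+s\bar y)^2
\]
with $b_1\ge0$ piecewise continuous. If $y$ is rejected, this scalar equation has an equilibrium in $[0,2\pi]$ by Lemma~\ref{gate}. By uniqueness, $s$ cannot cross it.
\end{proof}

Thus the angles can turn forever at a root, and can make at most one turn of $\theta_0$ at a rejected point. In the loops below, the growth caused by sampling is tied to the angle turned.

\section{Self Triggered Stabilizing Control}\label{sec:st}

Let $x=(w,z)\in\C\times\C^{\ell+1}$ and $\tilde g(x)=g(\bar wz)$, where $\bar w$ is the conjugate of $w$. The vector $y$ is as before, and the angles are now $\theta_j=\arg\zeta_j$, where $\zeta_j=z_j/w$. With $a_j=a_j(z)$, define
\[
m=\tilde g\,a_0a_1,\qquad N=1+\deg m,\qquad \nu_j=\tilde g^2a_0a_1^2a_j,\qquad \gamma=\tilde g^2a_0^3a_1+\|x\|^{2N},
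\]
and $\lambda=-\gamma+\ii m$. Consider the loop
\begin{equation}\label{loop1}
\dot x=u,\qquad \kappa(x)=\big(\lambda w,\ (\lambda+\ii\nu_0)z_0,\ \dots,\ (\lambda+\ii\nu_\ell)z_\ell\big).
\end{equation}
It is certified, because $-x^T\kappa(x)=\gamma\|x\|^2$ and each $a_j$ is a square. Wherever $m\ne0$, all coordinates are nonzero, $y_1>0$, and
\begin{equation}\label{ident}
\nu_j=y_jm^2,\qquad \gamma=m^2/y_1+\|x\|^{2N}.
\end{equation}

\begin{theorem}\label{th1}
Consider the loop~\eqref{loop1} and let $K\in\N$.

(a) If $S\subset[0,K]$, then with any constant sampling time $\tau\le1/(64(K+1))$ the estimate~\eqref{rate} holds, uniformly over all delays $\Delta_k\in[0,\tau/2]$.

(b) If $K\in S$ and $K\ge1$, there is $\delta>0$ with the following property. From some initial states arbitrarily close to the origin, every sampling sequence with $t_{k+1}-t_k\ge8/K$ and zero delays takes the state out of the ball $\|x\|\le\delta$.

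In particular, Problem~\ref{p1} is solvable if and only if $S$ is finite.
\end{theorem}

\begin{proof}
\emph{Part (a).} Constants may depend on $P$ and $\tau$. We work as long as the sampled states lie in a sufficiently small ball $\|x\|\le\delta$. The final bound shows that they never leave it if $x_0$ is small enough.

Put $\hat m=m/\|x\|^{N-1}$. This function is smooth off the origin, and is unchanged when $x$ is multiplied by a nonzero complex number. Hence a small relative change $\eta$ in $x$ changes $\hat m$ by $O(\eta)$. The definitions also give
\begin{equation}\label{basic}
|\lambda|=O(\|x\|^{N-1}),\qquad \nu_j=O(\|x\|^{N-1})\,|m|,\qquad
|\hat m|\le C\,\frac{\min\{|w|,|z_0|,\dots,|z_\ell|\}^2}{\|x\|^2},
\end{equation}
and $N>32d>16d+10$.

\emph{Step 1: growth of the norm.} Let the index $j=*$ refer to $w$, so that $z_*=w$ and $\nu_*=0$. Put $\lambda_j=\lambda+\ii\nu_j$. A subscript $k$ denotes evaluation at $x_k=x(t_k)$, and $r_k=\|x_k\|$. We have
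\[
x_{k+1}=x_k+(\tau-\Delta_k)\kappa(x_k)+\Delta_k\kappa(x_{k-1}),
\]
with the last term absent for $k=0$. Therefore $z_{j,k+1}=q_{j,k}z_{j,k}$, where
\begin{equation}\label{q}
q_{j,k}=1+(\tau-\Delta_k)\lambda_{j,k}+\Delta_k\frac{\lambda_{j,k-1}}{q_{j,k-1}},
\end{equation}
with $\lambda_{j,k}=0$ and $q_{j,k}=1$ for $k<0$. Let $\mu_k=\max_j|\lambda_{j,k}|$. By induction,
\[
|q_{j,k}-1|\le\tau(\mu_k+\mu_{k-1})\le1/2.
\]
So consecutive $r_k$ are comparable, and $q_{j,k}=1+O(r_k^{N-1})$. From $\log|q|\le\Re(q-1)+|q-1|^2/2$ and~\eqref{q},
\begin{align*}
\log|q_{j,k}|&\le-\tfrac\tau2\gamma_k+\tau^2\mu_{k-1}(\mu_{k-1}+\mu_{k-2})+\tfrac{\tau^2}2(\mu_k+\mu_{k-1})^2\\
&\le-\tfrac\tau2\gamma_k+\tau^2\big(\mu_k^2+\tfrac52\mu_{k-1}^2+\tfrac12\mu_{k-2}^2\big).
\end{align*}
For small $\delta$ we have $\mu_k^2\le\gamma_k^2+2m_k^2$ and $4\tau\gamma_k\le1/4$. Summing, and bounding the boundary terms by $1$, we obtain for $k'\le k$
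\begin{equation}\label{growth}
r_k\le r_{k'}\exp\Big(1+\sum_{h=k'}^{k-1}\big(8\tau^2m_h^2-\tfrac\tau4\gamma_h\big)\Big).
\end{equation}

\emph{Step 2: $m_k$ never changes sign.} Put $d_{j,k}=q_{j,k}-q_{*,k}$. By~\eqref{q},
\begin{equation}\label{d}
d_{j,k}=\ii(\tau-\Delta_k)\nu_{j,k}+\ii\Delta_k\frac{\nu_{j,k-1}}{q_{j,k-1}}-\Delta_k\frac{\lambda_{*,k-1}\,d_{j,k-1}}{q_{j,k-1}\,q_{*,k-1}}.
\end{equation}
We show by induction that $|d_{j,k}|\le|m_k|$ for all $j$. For $k=0$ this follows from~\eqref{basic}. If it holds at $k-1$, then $x_k/q_{*,k-1}$ differs from $x_{k-1}$ by a relative amount $O(|m_{k-1}|)$. Hence
\begin{equation}\label{sign}
|\hat m_k-\hat m_{k-1}|\le C\,r_{k-1}^{N-1}|\hat m_{k-1}|\le\tfrac12|\hat m_{k-1}|.
\end{equation}
So $m_{k-1}=O(|m_k|)$, and~\eqref{basic} and~\eqref{d} give $|d_{j,k}|\le Cr_k^{N-1}|m_k|\le|m_k|$. Thus~\eqref{sign} holds for every $k\ge1$, and the sign of $m_k$ is constant.

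\emph{Step 3: the total growth is bounded.} Suppose that $64\tau m_k^2>\gamma_k$ for some $k$. Let $k_0$ be the first such index and $\varepsilon=r_{k_0}$. In this step $y$ and $\theta$ denote the values at $k_0$. By~\eqref{ident} and the bound on $\tau$,
\[
y_1>K+1,\qquad|\hat m_{k_0}|>\varepsilon.
\]
So $y$ is rejected. By~\eqref{basic}, all ratios of moduli of coordinates of $x_{k_0}$ lie in $[\varepsilon,1/\varepsilon]$, and hence $y_j\le\varepsilon^{-4}$.

Let $\tau_h=\tau-\Delta_h+\Delta_{h+1}\in[\tau/2,3\tau/2]$ and $s_k=\sum_{h=k_0}^{k-1}\tau_hm_h^2$. We claim that $s_k<2\pi$ for all $k$.

Suppose not, and let $k_1$ be the first index with $s_{k_1}\ge2\pi$. Then $s_{k_1}\le7$, and~\eqref{growth} gives $r_k\le e^3\varepsilon$ for $k_0\le k\le k_1$. In this range the increment of $\log\zeta_j$ in one step is
\[
\log(1+d_{j,k}/q_{*,k})=d_{j,k}\big(1+O(\varepsilon^{N-1})\big).
\]
Summing absolute values in~\eqref{d} gives $\sum|d_{j,h}|=O(1+\sum\nu_{j,h})$, with sums over $k_0\le h<k$. Summing~\eqref{d} itself then gives
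\begin{equation}\label{track}
\log\zeta_{j,k}-\log\zeta_{j,k_0}=\ii\sum_{h=k_0}^{k-1}\tau_h\,y_{j,h}\,m_h^2+O(\varepsilon^{N-1})\Big(1+\sum_{h=k_0}^{k-1}y_{j,h}\,m_h^2\Big).
\end{equation}
As long as all $y_{j,h}\le2\varepsilon^{-4}$, the error term is $O(\varepsilon^{N-5})$. The real part of~\eqref{track} then shows that each $|\zeta_j|$ has changed by a factor $1+O(\varepsilon^{N-5})$, so that $y_{j,k}=y_j+O(\varepsilon^{N-9})\le2\varepsilon^{-4}$. By induction this holds up to $k_1$. The imaginary part gives
\[
\theta_{j,k}=\theta_j+s_ky_j+O(\varepsilon^{N-9}).
\]

The steps of $s_k$ are $O(\varepsilon^{2N-2})$. Hence for each $s\in[0,2\pi]$ there is $k\in[k_0,k_1]$ such that
\[
\hat m_k=B\,D(y,\theta+s\bar y)+O(\varepsilon^{N-9}),
\]
where $B>0$ depends only on the moduli of the coordinates of $x_{k_0}$, and $\hat m_{k_0}=BD(y,\theta)$. Since $|D(y,\theta)|=O(\varepsilon^{-16d})$ and $|\hat m_{k_0}|>\varepsilon$, we have $B\ge c\,\varepsilon^{16d+1}$. This exceeds the error term for small $\delta$. By Lemma~\ref{gate}(b), $\hat m_k$ takes both signs, contradicting Step 2. The claim follows.

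\emph{Step 4: conclusion.} For $h<k_0$, or for all $h$ if $k_0$ does not exist, we have $8\tau^2m_h^2\le\tau\gamma_h/8$. By Step 3 the remaining terms $8\tau^2m_h^2$ add up to at most $32\pi\tau<2$. So~\eqref{growth} yields
\[
r_k\le e^3r_{k'}\exp\Big(-\frac\tau8\sum_{h=k'}^{k-1}r_h^{2N}\Big).
\]
In particular $r_k\le e^3r_0$. Raising the inequality to the power $2N$ and summing over $0\le k'<k$ gives
\[
k\,r_k^{2N}\le e^{6N}\int_0^\infty e^{-N\tau s/4}\,ds.
\]
Since $\|x(t)\|\le2r_k$ on $[t_k,t_{k+1}]$, the estimate~\eqref{rate} follows.

\medskip
\emph{Part (b).} Let $y^*$ be a root with $y_1^*=K$, and start from $x_0=\varepsilon(1,z^*)$, $\varepsilon>0$. Constants now depend only on $P$ and $y^*$. Lift the angles to $\R$, and call \emph{defect} the largest of the numbers
\[
\big|\log|\zeta_j|-\log z_j^*\big|,\qquad|\theta_j-y_j^*\theta_0|,\qquad0\le j\le\ell.
\]
The defect is initially zero. By Lemma~\ref{gate}(a) there is $\eta>0$ such that a defect at most $\eta$ implies $D\ge1/2$ and $y_1\ge2K/3$. Then $\|x\|$ is comparable to $|w|$, and $m>0$ is comparable to $|w|^{N-1}$. If also $\|x\|\le\delta$ with $\delta$ small,~\eqref{ident} gives $\gamma\le2m^2/K$.

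Take one step of any length $\tau\ge8/K$ from such a state. Put $\vartheta=\tau m$ and $p=\vartheta^2/(1+\vartheta^2)$. The coordinate $w$ is multiplied by $q=1-\tau\gamma+\ii\vartheta$, and
\begin{equation}\label{expand}
|q|^2\ge1+\vartheta^2/2,\qquad\text{so that}\qquad|q|\ge1+p/5.
\end{equation}
In particular $\vartheta^2/|q|^2\le2p$. Using $\ii/q=(\ii\Re q+\vartheta)/|q|^2$, the increment of $\log\zeta_j$ is
\begin{equation}\label{incr}
\log\Big(1+\frac{\ii y_jm\vartheta}q\Big)=\ii y_j\beta+O(mp),\qquad\beta=\frac{m\vartheta\Re q}{|q|^2}\in\R.
\end{equation}
From $\vartheta\ge8m/K$ we get $m=O(\sqrt p)$, and hence $\beta=O(p)$.

Suppose that $\|x_h\|\le\delta$ and the defect is at most $\eta$ for all $h\le k$. By~\eqref{expand}, $|w_h|$ increases, and $\sum_{h'\le h}p_{h'}|w_{h'}|\le6|w_h|$ for $h\le k$. The real part of~\eqref{incr} shows that the defect of the moduli at step $h+1$ is $O(|w_h|)$. Hence $y_{j,h}-y_j^*=O(|w_h|)$. By the imaginary part, the increment of $\theta_j-y_j^*\theta_0$ at step $h$ is
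\[
(y_{j,h}-y_j^*)\beta_h+O(m_hp_h)=O(p_h|w_h|).
\]
So the defect at step $k+1$ is $O(\delta)$, which is at most $\eta$ for small $\delta$.

Therefore~\eqref{expand} holds as long as the state stays in the ball. Since $|w_k|\ge\varepsilon$, the numbers $p_k$ are bounded away from zero. The state must leave the ball.
\end{proof}

\begin{remark}
Without delays,~\eqref{loop1} is the explicit Euler method for $\dot x=\kappa(x)$. The theorem therefore also determines whether a step size rule with a positive minimum step can reproduce the asymptotic stability of that equation.
\end{remark}

\section{Stabilization by Arbitrary Digital Controllers}\label{sec:any}

The plant in~\eqref{loop1} is easily stabilized by another feedback. We now place the arithmetic in the plant, so that redesign cannot help. The angles are again $\theta_j=\arg z_j$.

\subsection{Local Stabilization}

Let $Z=(w,z)\in\C^{\ell+2}$, $v\in\R$, $x=(Z,v)$ and $u\in\R$. Put
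\[
G=g^2a_0a_1,\qquad H=g^2a_0^2|w|^2,\qquad\Gamma=Gv^2-H-\|Z\|^{2N},
\]
where now $2N=2+\deg H$. Consider
\begin{equation}\label{loop2}
\begin{aligned}
\dot w&=(\Gamma+\ii)w,\\
\dot z_j&=\big(\Gamma+\ii|w|^2a_1g^2a_j\big)z_j,\qquad0\le j\le\ell,\\
\dot v&=-(1+G\|Z\|^2)v-\Re w+u,
\end{aligned}
\qquad\qquad\kappa(x)=\Re w.
\end{equation}
The input enters through a constant vector, and the feedback is a single coordinate. The loop is certified, since
\[
-x^Tf(x,\kappa(x))=v^2+H\|Z\|^2+\|Z\|^{2N+2}.
\]

We say that a piecewise constant input has \emph{average dwell time} $(\tau,J)$ if every interval of length $t$ contains at most $J+t/\tau$ of its jumps. A minimum sampling time $\tau$ implies this with $J=1$.

\begin{theorem}\label{th2}
Consider the loop~\eqref{loop2} and let $K\in\N$.

(a) If $S\subset[0,K]$, the input~\eqref{hold} makes the origin locally asymptotically stable whenever $t_{k+1}-t_k+\Delta_{k+1}\le1/(4\sqrt{K+1})$ for all $k$.

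(b) Let $K\in S$, $0<\tau\le1$, $K\tau^4\ge10^9$ and $J\ge1$. There is $\delta>0$ such that, from some initial states arbitrarily close to the origin, no input with average dwell time $(\tau,J)$ keeps the state in the ball $\|x\|\le\delta$ from some time on.

In particular, each of Problems~\ref{p1} and~\ref{p2} is solvable if and only if $S$ is finite.
\end{theorem}

\begin{proof}
\emph{Part (a).} Let $T=1/(4\sqrt{K+1})$. Choose $\delta\le1/4$ so that $|\Gamma|\le1/4$ and $G\le1$ for $\|x\|\le\delta$, and work up to the first exit from this ball. Then $|w(t')|\le e^{|t-t'|/4}|w(t)|$ and $|\dot w|\le\frac54|w|$. For $t\ge\Delta_0$ the sample being applied has age at most $T$, so
\[
|u(t)-\Re w(t)|\le\tfrac32T|w(t)|.
\]
Since $G\ge0$ and $\Delta_0\le1/4$, variation of constants gives
\begin{equation}\label{v}
|v(t)|\le2e^{-t}\|x_0\|+2T|w(t)|,\qquad t\ge0.
\end{equation}
Consequently,
\[
\Gamma+\|Z\|^{2N}\le8e^{-2t}\|x_0\|^2+\big(8T^2G|w|^2-H\big).
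\]

Apply Lemma~\ref{stall} with $b=|w|^2a_1$, so that $\dot s=G|w|^2$. If a coordinate of $z(0)$ vanishes, the bracket is zero. If $y_1\le K+1$, the bracket equals $(8T^2y_1-1)H\le0$. If $y_1>K+1$, then $y$ is rejected, and the integral of the bracket over any interval is at most $16\pi T^2\le\pi$. In all cases
\[
\|Z(t)\|\le e^4\|Z(t')\|\exp\Big(-\int_{t'}^t\|Z\|^{2N}\Big),\qquad t'\le t.
\]
With~\eqref{v} this gives $\|x(t)\|\le100\|x_0\|$, so there is no exit when $\|x_0\|<\delta/100$. The same inequality excludes $\liminf\|Z\|>0$, and then implies $Z\to0$. By~\eqref{v}, also $v\to0$.

\medskip
\emph{Part (b).} Let $y^*$ be a root with $y_1^*=K$, and start from $Z(0)=\varepsilon(1,z^*)$, $v(0)=0$. For any input, $w=Re^{\ii t}$ with $R(t)>0$, and $\|Z\|/R$ is constant. By Lemmas~\ref{gate} and~\ref{stall},
\begin{equation}\label{R}
\frac{\dot R}R=H\Big(\frac{Kv^2}{R^2}-1\Big)-\|Z\|^{2N},\qquad H=c_1R^{2N-2}D(y^*,s\bar y^*)^2\ge c_1R^{2N-2},
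\end{equation}
where $c_1>0$ depends only on $P$ and $y^*$.

Fix a multiple $\Lambda\ge J\tau$ of $\pi$, and divide the time axis into windows $[k\Lambda,(k+1)\Lambda]$. Both $\Gamma$ and $\dot s$ tend to zero with $\|x\|$, and $D(y^*,s\bar y^*)$ is smooth, periodic and at least $1$. We can therefore choose $\delta$ so that, on any window on which $\|x\|\le\delta$,
\[
|\Gamma|\le0.01,\qquad G\|Z\|^2\le1,\qquad\|Z\|^{2N}\le0.01H,
\]
and $R$ and $H$ stay within one percent of their initial values $R_*$ and $H_*$.

Divide such a window into cells of length $h=\pi/(3\lceil4\pi/\tau\rceil)$, so that $\tau/13\le h\le\tau/12$. One third of the cells lie in $\{|\sin t|\ge\sqrt3/2\}$. The input has at most $2\Lambda/\tau\le\Lambda/(6h)$ jumps in the window. Hence on the interior of at least $\Lambda/(6h)$ of these cells it is constant.

On such a cell $I=[t',t'+h]$ let $\psi(t)=\sin^2(\pi(t-t')/h)$. Multiply the equation for $v$ by $\dot\psi$ and integrate by parts. The constant input drops out, leaving
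\[
\int_I\big((1+G\|Z\|^2)\dot\psi-\ddot\psi\big)v\,dt=\int_I\psi\,R\,(\Gamma\cos t-\sin t)\,dt.
\]
The coefficient of $v$ is at most $21/h^2$ in absolute value. The right side is at least $0.4hR_*$ in absolute value. By the Cauchy--Schwarz inequality, $\int_Iv^2\ge h^5R_*^2/53^2$. Summing over these cells, the integral over the window satisfies
\[
K\int v^2\,dt\ \ge\ \frac{K\tau^4}{6\cdot53^2\cdot13^4}\,\Lambda R_*^2\ \ge\ 2\Lambda R_*^2.
\]
By~\eqref{R}, $\log R$ increases over the window by at least $\Lambda H_*/2\ge c_1\Lambda R_*^{2N-2}/2$. If the state stayed in the ball from some time on, $R$ would be unbounded, a contradiction.
\end{proof}

\subsection{Global Stabilization of Exponentially Stable Loops}

The loops above converge more slowly than exponentially. This is unavoidable, since a Hurwitz closed loop Jacobian makes Problem~\ref{p1} solvable by the usual linearization argument. For Problem~\ref{p3}, exponential stability gives no such protection. Let $x=(w,z)\in\C^{\ell+2}$ and $u\in\R$, and consider
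\begin{equation}\label{loop3}
\begin{aligned}
\dot w&=(\Gamma+\ii)w,&\qquad\Gamma&=-1+g^2a_0(u-\Re w)^2,\\
\dot z_j&=\big(\Gamma+\ii|w|^2g^2a_j\big)z_j,&\kappa(x)&=\Re w.
\end{aligned}
\end{equation}
This loop is certified, and its continuous time solutions satisfy $\|x(t)\|=e^{-t}\|x_0\|$.

\begin{theorem}\label{th3}
Consider the loop~\eqref{loop3}.

(a) If $S$ is empty, the input~\eqref{hold} makes the origin globally exponentially stable whenever $T=\sup_k(t_{k+1}-t_k+\Delta_{k+1})$ is finite.

(b) If $S$ is nonempty then, for every $J\in\N$, there is an initial state from which every piecewise constant input with at most $J$ jumps in $[0,1/2]$ leads to escape to infinity by time $1/2$.

In particular, Problem~\ref{p3} is solvable if and only if $S$ is empty.
\end{theorem}

\begin{proof}
\emph{Part (a).} Since $\Gamma\ge-1$, the applied input satisfies $|u(t)|\le e^T|w(t)|$. Lemma~\ref{stall}, with $b=|w|^2$, gives $\Gamma+1\le(1+e^T)^2\dot s$ and $s\le2\pi$. Hence
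\[
\|x(t)\|\le\exp\big(2\pi(1+e^T)^2-t\big)\|x_0\|.
\]

\emph{Part (b).} Take a root $y^*$ and start from $x_0=R_0(-\ii,z^*)$, $R_0>0$. Suppose that the solution exists on $[0,1/2]$. Put $R=|w|$ and $p=\Re w=R\sin t$. On this interval
\[
R\ge R_0/2,\qquad\dot p\ge R(\cos t-\sin t)\ge R_0/6.
\]
The input is constant on a subinterval of length $h=1/(2J+2)$, so
\[
\int_0^{1/2}(u-p)^2\,dt\ge\frac{h^3}{12}\Big(\frac{R_0}6\Big)^2.
\]
On the other hand, Lemmas~\ref{gate} and~\ref{stall} give $g^2a_0\ge cR^q$, where $q=\deg(g^2a_0)$ and $c>0$ does not depend on $R_0$. The positive function $Y=(e^tR)^{-q}$ then satisfies $\dot Y\le-qc\,e^{-q/2}(u-p)^2$. So the same integral is at most $e^{q/2}R_0^{-q}/(qc)$. The two bounds are incompatible for large $R_0$.
\end{proof}

\section{Undecidability of Digital Implementation}\label{sec:alg}

Let $W_0,W_1,\dots$ be the standard enumeration of the recursively enumerable subsets of $\N$. We use two published results.

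\begin{enumerate}
\item For every recursively enumerable set $E$ of positive integers there is an integer polynomial $Q$ such that a positive integer $b$ lies in $E$ exactly when $Q(b,y_2,\dots,y_{10})=0$ has a solution in $\N^9$. This is the nine unknowns form of the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{Jones,Mat}.
\item The set $\{a\mid W_a\text{ is finite}\}$ is $\Sigma_2$--complete, and $\{a\mid W_a=\emptyset\}$ is $\Pi_1$--complete~\cite{Soare}. Here $\Pi_1$ and $\Sigma_2$ are the classes of sets defined by a decidable relation preceded by the quantifiers $\forall$ and $\exists\forall$, respectively.
\end{enumerate}

By a \emph{sound test} for a problem we mean an algorithm that may run forever, and that accepts only solvable instances. Examples are searches over sum of squares certificates of unbounded degree, and searches for proofs in any sound, recursively axiomatized theory.

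\begin{theorem}\label{th4}
There is an integer $d_0$ such that the following statements hold for certified loops of degree at most $d_0$. Problem~\ref{p1} may be restricted to the plant $\dot x=u$ with $n=24$; Problem~\ref{p2} to single--input plants $\dot x=F(x)+bu$ with $n=25$ and linear $\kappa$; and Problem~\ref{p3} to globally exponentially stable single--input loops, quadratic in $u$, with $n=24$.

\begin{enumerate}
\item[(i)] Solvability of Problem~\ref{p1} is $\Sigma_2$--hard, and so is solvability of Problem~\ref{p2}. Neither is decidable, even with an oracle for the halting problem. Solvability of Problem~\ref{p3} is $\Pi_1$--hard, hence undecidable.
\item[(ii)] For each of the three problems, every sound test fails to accept some instance that is solved by sampling $\kappa$ with the constant period $1/64$, for all delays up to $1/128$.
\item[(iii)] For each of Problems~\ref{p1} and~\ref{p2}, no algorithm returns an admissible rational $\tau_{\min}>0$ on every solvable instance, whatever it does on the other instances.
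\item[(iv)] It is $\Sigma_2$--complete to decide whether there is a rational $\tau>0$ such that sampling $\kappa$ with period $\tau$ gives~\eqref{rate}, uniformly over delays in $[0,\tau/2]$.
\end{enumerate}
\end{theorem}

\begin{proof}
The map $(a,k)\mapsto(a+k)^2+k+1$ is injective on $\N^2$. Let $E$ be the image of $\{(a,k)\mid k\in W_a\}$, take $Q$ as above, and put
\[
P_a(y_1,\dots,y_{10})=Q\big((a+y_1)^2+y_1+1,\ y_2,\dots,y_{10}\big).
\]
For this polynomial $S=W_a$ and $\ell=10$, and the degree bound $d$ can be chosen independently of $a$. The loops~\eqref{loop1}, \eqref{loop2}, \eqref{loop3} and their certificates are computable from $a$. They have bounded degree and dimensions $24$, $25$ and $24$. Statement (i) now follows from Theorems~\ref{th1}--\ref{th3}.

For (ii), given a Turing machine, compute $a$ such that $W_a=\N$ if the machine halts and $W_a=\emptyset$ otherwise. In the first case the instance is unsolvable. In the second it is solved with the stated period and delays, by part (a) of the relevant theorem (with $K=0$ in Theorems~\ref{th1} and~\ref{th2}). A sound test accepting all instances of the second kind would recognize the machines that do not halt, which is impossible.

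For (iii), compute instead $a$ such that $W_a$ consists of the running time of the machine if it halts, and is empty otherwise. The instance is always solvable. An admissible $\tau_{\min}$ bounds the running time by $8/\tau_{\min}$ in Theorem~\ref{th1}(b), and by $10^9/\min\{1,\tau_{\min}\}^4$ in Theorem~\ref{th2}(b). This would decide the halting problem.

In (iv), hardness follows from Theorem~\ref{th1}. For membership, the property says that there are rational $\tau,M,\delta$ such that no solution with $\|x_0\|<\delta$ violates~\eqref{rate}. A solution that escapes to infinity violates it beforehand. By continuous dependence, any violation also occurs for a rational initial state, finitely many rational delays and a rational time. It is a strict inequality, and can be confirmed by numerical integration with error bounds. The absence of violations is thus a $\Pi_1$ property of the loop and $(\tau,M,\delta)$.
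\end{proof}

\begin{remark}
Arnold~\cite{Arn} asked whether stability of an equilibrium of a polynomial vector field is decidable. That is a different question, in which no certificate is given, and we have used no result about it. Lemma~\ref{stall} does show that $\dot z_j=(g^2a_0-\|z\|^{2N}+\ii g^2a_j)z_j$, with $2N>\deg(g^2a_0)$, is asymptotically stable exactly when $S$ is empty. No priority is claimed for this by--product.
\end{remark}

\section{An Example}\label{sec:ex}

The feedback~\eqref{loop1} can be written down from any Diophantine equation. For $P=y_1^2-2y_2^2-1$ the plant is $\dot x=u$ in $\R^8$. Pell's equation has infinitely many solutions, so no self triggered rule with a positive minimum sampling time makes this loop stable. For $P=y_1^2-y_2^3+2$ the dimension is the same, but by a classical result the only root is $(5,3)$. The constant sampling time $1/384$ is now admissible, with delays up to $1/768$, while no rule has $\tau_{\min}\ge8/5$.

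Finally, put $b_j=y_j+1$ for $j=1,2,3$, and
\[
P=(b_1^2+b_2^2-y_4^2)^2+(b_1^2+b_3^2-y_5^2)^2+(b_2^2+b_3^2-y_6^2)^2+(b_1^2+b_2^2+b_3^2-y_7^2)^2.
\]
A root describes a perfect cuboid: a box whose edges, face diagonals and space diagonal all have integer length. Integer multiples of a perfect cuboid are perfect cuboids, so $S$ is empty or infinite. We obtain an explicit feedback for $\dot x=u$ in $\R^{18}$ whose global asymptotic stability is checked in one line. Problem~\ref{p1} is solvable for it if and only if no perfect cuboid exists, which is a long--standing open question.

\section{Conclusions}

A Lyapunov certificate for a smooth loop is enough to design a self triggered rule that keeps the state near the origin~\cite{DDD}. We have shown that, for polynomial loops, it is not enough to decide whether asymptotic stability can be kept with a positive minimum sampling time, or to compute such a time when one exists. This remains true if the controller may be redesigned. The global problem is undecidable even for exponentially stable loops. Any checkable hypothesis that replaces the Lipschitz assumption of~\cite{DDD} must therefore be conservative.

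Our loops have high degree and a special structure, and the results say nothing about generic loops. The smallest dimension and degree in which undecidability occurs, and the exact logical complexity of Problem~\ref{p1} without the estimate~\eqref{rate}, are not determined here.

\end{document}
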